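\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cmi}{I(\A:\C\,|\,\B)}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\swap}{\mathrm{SWAP}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Quantum Markov chains can be tested with\\ quadratically fewer copies than tomography}
\author{Claude}
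\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $\widetilde O(d^3/\eps^4)$ copies of a state on three $d$-dimensional registers are enough to decide whether its conditional mutual information is zero or at least $\eps$. The dependence on $d$ is optimal up to logarithmic factors. Testing quantum conditional independence therefore costs about as much as certifying a known state. By contrast, tomography, spectrum estimation, and estimating the conditional mutual information all take $\widetilde\Theta(d^6)$ copies, and the previous testers in the literature did not improve on this exponent.

The tester measures the residuals of a family of Sylvester equations. The main step is a relative-error estimate of these residuals. They depend nonlinearly on marginals that are too large to learn, but the error of the estimate is governed by the dimension of the conditioning register.
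\end{abstract}

\tableofcontents

\section{Introduction}

In 1973, Lieb and Ruskai proved that the conditional mutual information
\[
\cmi = H(\A\B)+H(\B\C)-H(\B)-H(\A\B\C)
\]
of a tripartite quantum state is never negative~\cite{LR73}. The states for which it vanishes are called \emph{quantum Markov chains}, and they are the quantum form of conditional independence. They are exactly the states in which $\C$ can be discarded and then rebuilt by acting on $\B$ alone~\cite{Pet86,HJPW04}, and this characterization is robust~\cite{FR15}. The condition expresses that a channel has lost no information about a reference system, that an erased region can be repaired from its surroundings, or that one part of a many-body system screens a second part from a third.

How many copies of an unknown state does it take to check this condition?

Suppose each register has dimension $d$. The conditional mutual information is a function of four spectra, so the direct approach is to estimate them. Pelecanos, Spilecki, Tang, and Wright recently showed that a spectrum can be estimated with asymptotically fewer copies than tomography~\cite{PSTW26}. The savings, however, turned out to be only polylogarithmic~\cite{FOW26,Wan26,BST26,CGW26}, and this approach needs $\Theta(d^6/\log^4 d)$ copies for constant error. Gao and Yu studied the testing problem in its own right~\cite{GY22}. Their tester beats tomography when one outer register is much larger than the other two registers combined, but it uses $\widetilde O(d^7)$ copies when the dimensions are equal.

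In the other direction, certifying that the state equals a \emph{known} state takes only $\Theta(d^3)$ copies~\cite{OW15,BOW19}. A Markov chain is determined by its marginals on $\A\B$ and $\B\C$, so one might hope to learn these and then certify. But learning them takes $\Theta(d^4)$ copies, and certification does not tolerate the error that learning leaves behind. This raises the question: \emph{is conditional independence as hard to test as the state is to learn, or as easy to test as the state is to certify?}

\subsection{Testing conditional independence beyond tomography}

We show that it is as easy as certification, up to logarithmic factors.

\begin{theorem}\label{thm:main}
Let $\A,\B,\C$ have dimensions $a,b,c$, and let $\eps\in(0,1)$. One can test an unknown state $\rho_{\A\B\C}$ using
\[
\widetilde O\Big(\frac{abc}{\eps^4}+\frac{b^2(a+c)}{\eps^2}\Big)
\]
copies so that, with probability at least $0.99$, the test accepts if $\cmi=0$ and rejects if $\cmi\ge\eps$.
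\end{theorem}

Here $\widetilde O$ hides a fixed power of $\log(abc/\eps)$. Nothing is assumed about the rank of $\rho$ or the eigenvalues of its marginals. When $b\le\min(a,c)$, the bound is $\widetilde O(abc/\eps^4)$. A short reduction from mixedness testing shows that $\Omega(abc)$ copies are necessary (Proposition~\ref{prop:lower}). For equal dimensions and small constant $\eps$, the copy complexity is thus $\widetilde\Theta(d^3)$. We also show that $b$ can be replaced by the rank of $\rho$ (Corollary~\ref{cor:rank}).

\paragraph{Conditional independence of distributions, the classical problem.}
Canonne, Diakonikolas, Kane, and Stewart showed that testing conditional independence of three variables on $[d]$ takes $\Theta(d^{7/4})$ samples at constant accuracy~\cite{CDKS18}. This lies polynomially between the $d^{3/2}$ samples needed for identity testing and the $d^3$ needed for learning. Theorem~\ref{thm:main} shows that the first of these two gaps has no quantum counterpart. The classical tester begins by sorting its samples according to the value of the conditioning variable. That step is unavailable to us, because measuring $\B$ can create conditional correlations between $\A$ and $\C$, as it does in entanglement swapping.

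\paragraph{Comparison to earlier testers.}
When $b=1$, the problem is independence testing. Yu showed that this takes $\Theta(ac/\eps^2)$ copies in trace distance, and also gave a tester for the case of a classical conditioning register~\cite{Yu21}. Testing with a gap in mutual information was studied in~\cite{FO24} and settled up to logarithmic factors in~\cite{MI26}. For a quantum conditioning register, the bound of Gao and Yu is $\widetilde O(\min\{ab^3c^3,a^3b^3c\}/\eps^2)$, where $\eps$ is the trace distance of $\rho$ from its Petz reconstruction~\cite[Theorem 3]{GY22}. Their paper and~\cite{SST26} also test equality of two states that are \emph{promised} to be Markov chains. Theorem~\ref{thm:main} gives a way to check that promise.

\subsection{A statistic that can be estimated to relative error}

Estimating $\cmi$ to small constant error takes $\widetilde\Omega(d^6)$ copies (Section~\ref{sec:lower}), so the tester has to estimate something else. We construct a quantity that is small on Markov chains, controls $\cmi$ from above, and is much cheaper to estimate.

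\begin{theorem}\label{thm:tool}
For every $\eta\in(0,1/2)$, there are a function $\cS(\rho)\ge0$ and a number $K=\mathrm{polylog}(abc/\eta)$ with the following properties.
\begin{enumerate}
\item If $\cmi=0$, then $\cS(\rho)\le K\eta^2$.
\item Every state satisfies $\cmi\le K\big(\eta+\sqrt{\cS(\rho)}\big)$.
\item With $\widetilde O(abc/\eta^4+b^2(a+c)/\eta^2)$ copies, one can estimate $\cS(\rho)$ to within $0.1\,(\cS(\rho)+\eta^2)$ with probability at least $0.98$.
\end{enumerate}
\end{theorem}

The construction is guided by the relative-error tomography bound of~\cite{PSTW26}. By that bound, $n$ copies determine a $b$-dimensional state multiplicatively in every direction whose weight is well above the floor $b/n$. We need functions of $I_\A\otimes\rho_\B+\rho_{\A\B}$, for which tomography of $\rho_{\A\B}$ would give the floor $ab/n$. We show that the floor remains $b/n$ if the estimate is kept operator-valued and only the final trace is measured.

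\subsection{Open problems}

\paragraph{The remaining parameters.}
We do not determine the optimal dependence on $\eps$. Already for $b=1$ it is $\widetilde\Theta(\min\{a^{3/2}c^{1/2}/\eps,\,ac/\eps^2\})$ when $a\ge c$~\cite{MI26}, so the general answer will have several regimes. We also do not know whether the factor $a+c$ in the second term of Theorem~\ref{thm:main} is needed. Finally, our bounds count copies, and we make no claim about gate complexity.

\section{Technical overview}

\subsection{Conditional independence as a linear equation}

Write $\alpha=\rho_{\A\B}$, $\beta=\rho_\B$, and $\gamma=\rho_{\B\C}$. A distribution is conditionally independent when the solution $W$ of $W\beta=\alpha$ also solves $W\gamma=\rho$. For quantum states, this one condition becomes a family of Sylvester equations indexed by $\kappa>0$ and $t\in(0,1)$. The solution of
\[
t\,(\kappa\beta+\alpha)W+(1-t)\,W(\kappa\beta+\alpha)=\alpha
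\]
should solve the same equation with $(\rho,\gamma)$ in place of $(\alpha,\beta)$. In fact, $\cmi$ is an integral of the squared residuals of these equations, measured in a state-dependent norm. This viewpoint comes from the theory of sufficiency and monotone metrics~\cite{Pet86,LR99}. Our plan is to estimate the squared Frobenius norm of the residual to precision about $1/(abc)$, much as~\cite{BOW19} do for the difference of two states. There are three obstacles.

\paragraph{Small values of $\kappa$.}
For $\kappa\approx1/a$, the solution depends on eigenvalues of $\alpha$ of size $1/(ab)$, which we cannot resolve. We therefore test only $\kappa\ge1$. From a very accurate test at $\kappa=1$ we build a recovery channel, and this channel controls every $\kappa<1$. Passing from such residuals to a recovery map is close in spirit to~\cite{GLMR24}.

\paragraph{The floor.}
We cannot invert $\beta+\alpha$ below $b/n$. Truncating the inverse leaves a residual even on Markov chains, and this residual is polynomially larger than the signal. We remove it with a filter that vanishes to high order at zero. The part of the residual that the filter discards need not be small in Frobenius norm. However, its effect on the recovered state is small in trace norm, which is all we need.

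\paragraph{Entanglement.}
If $\B$ is entangled with $\C$, then $\gamma$ can have eigenvalues much larger than those of $\beta$, and these amplify the noise. We damp them with weights placed outside the residual. The weights work only if $W$ does not map the large eigenspaces of $\gamma+\rho$ to its small ones. A general state need not have this property, but any state with a small residual does. As a result, the variance of our estimator is large only when its mean is.

\subsection{Bounding the variance}

We estimate polynomials in the marginals by products of swaps. We estimate matrix exponentials by long products of weak swaps, an imaginary-time version of density matrix exponentiation~\cite{LMR14}. As in~\cite{GB10,BST26,CGW26}, the variance splits into orthogonal terms. Each is dominated by the second moment of a trace $\tr(\bG_1P_1\cdots\bG_kP_k)$, where each $\bG_i$ is a Gaussian matrix on $\B$, $\A\B$, $\B\C$, or $\A\B\C$. The root mean square of this trace is the Frobenius norm of a tensor network built from the $P_i$.

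We show that each $P_i$ costs about $\sqrt b$ in this network, although it acts on a space of dimension $abc$. The reason is that every factor that involves $\A$ or $\C$ inherits a bounded partial trace from $\tr_\A\alpha=\beta$ or $\tr_\C\gamma=\beta$. To carry this property through nonlinear functions, we use a triangular representation of the partial trace, borrowed from quantum stochastic calculus~\cite{Bel91}.

\section{Preliminaries}

\subsection{Notation}

\begin{itemize}
\item We keep the notation $\alpha,\beta,\gamma$ and assume $a,c\ge2$. Logarithms are natural. Operators are extended by the identity to other registers, so that $\gamma$ has trace $a$ on $\A\B\C$.
\item The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_p$, and $\langle X,Y\rangle=\tr(X^\dagger Y)$.
\item For a register $\sS$, let $\Gamma_\sS=\sum_i|ii\rangle\in\sS\otimes\overline\sS$, so that $\Gamma_\sS^\dagger X\Gamma_\sS=\tr_\sS X$. Every $X\succeq0$ satisfies $X\preceq\dim(\sS)\tr_\sS X$.
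\item We fix $\eta\in(0,1/2)$ and set
\[
\tau=b(a+c)/\eta^2,\qquad\theta=1/\tau,\qquad\mu=1/b,\qquad\ell=\log(abc/\eta).
\]
We write $x\lesssim y$ if $x\le O(\ell^{O(1)})\,y$ with absolute implied constants. The letter $K$ denotes a quantity $\lesssim1$ that may change from line to line. We abbreviate $\bar t=1-t$ and $u_+=1+u$.
\item We assume that $\rho$ has full rank. All our final claims extend by continuity, because full-rank Markov chains are dense among Markov chains. Indeed, by~\cite{HJPW04}, the Markov chains are the states $\bigoplus_jp_j\,\rho_{\A\mathsf L_j}\otimes\rho_{\mathsf R_j\C}$ with $\B=\bigoplus_j\mathsf L_j\otimes\mathsf R_j$, and the weights and factors can each be perturbed.
\end{itemize}

\subsection{Sylvester equations}

For $\kappa>0$ and $t\in(0,1)$, put $\omega=\gamma+\rho/\kappa$ and $\nu=\tr_\C\omega=\beta+\alpha/\kappa$, and let
\[
\omega_L=t\omega,\quad\omega_R=\bar t\omega,\quad\nu_L=t\nu,\quad\nu_R=\bar t\nu,\quad s=\sqrt{t\bar t}/\kappa.
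\]
Define $\cL(M)=\omega_LM+M\omega_R$ on $\A\B\C$ and $\cL_0(M)=\nu_LM+M\nu_R$ on $\A\B$. Write $\|M\|_\cL^2=\langle M,\cL(M)\rangle$. If $M$ acts on $\A\B$, then $\tr_\C\cL(M)=\cL_0(M)$. Set
\[
Z=\cL^{-1}(s\rho),\qquad W_\infty=\cL_0^{-1}(s\alpha),\qquad
W=\int_0^\tau e^{-u\nu_L}\,s\alpha\,e^{-u\nu_R}\,du=W_\infty-e^{-\tau\nu_L}W_\infty e^{-\tau\nu_R}.
\]
Exchanging $t$ and $\bar t$ replaces these three matrices by their adjoints. Finally, let
\[
J(\kappa,t)=\frac{\kappa}{t\bar t}\,\|Z-W_\infty\|_\cL^2.
\]

\begin{lemma}[Basic facts]\label{lem:basic}
The following hold.
\begin{enumerate}
\item $\cmi=2\int_0^\infty\int_0^{1/2}J(\kappa,t)\,dt\,\frac{d\kappa}{\kappa}$, and $J\le\min(1,a\kappa,a/\kappa)$.
\item $\|Z-W_\infty\|_\cL^2\le\|Z-W\|_\cL^2\le t\bar t/\kappa$, and $\|W_\infty\|_\cL^2\le t\bar t/\kappa$.
\item $\|Z\|\le1/2$ and $\|Z\|_2^2\le bc/\kappa$. On $\A\B$, we have $\|W\|_2^2\le\|W_\infty\|_2^2\le b/\kappa$.
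\end{enumerate}
\end{lemma}

\begin{proof}
Since $\tr_\C\cL(Z-W_\infty)=0$, the matrix $Z-W_\infty$ is $\cL$-orthogonal to every matrix on $\A\B$. Hence $J=\Phi_1-\Phi_0$, where
\begin{equation}\label{eq:var}
\Phi_1=\frac{\kappa}{t\bar t}\|Z\|_\cL^2=\max_X\Big\{2\,\mathrm{Re}\tr(X^\dagger\rho)-\tr\big[(\rho+\kappa\gamma)(tXX^\dagger+\bar tX^\dagger X)\big]\Big\},
\end{equation}
and $\Phi_0$ is the same expression for $W_\infty,\alpha,\beta$. The maximum is attained at $X=Z/\sqrt{t\bar t}$. From $\gamma\succeq\rho/a$ we get $\Phi_1\le(1+\kappa/a)^{-1}$, and taking $X$ to be the identity gives $\Phi_0\ge1-a\kappa$. This proves the bound on $J$. Together with orthogonality and $\|W_\infty-W\|_\cL\le\|W_\infty\|_\cL$, it also proves item 2.

The identity $\int_0^1(tx+\bar ty)^{-1}dt=(\log x-\log y)/(x-y)$ shows that
\[
\int_0^1\Phi_1\,dt=-\kappa\,\frac{d}{d\kappa}\tr\big(\rho\log(\gamma+\rho/\kappa)\big).
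\]
Subtracting the same formula for $\Phi_0$ and integrating against $d\kappa/\kappa$ gives
$\tr\rho(\log\rho-\log\gamma)-\tr\alpha(\log\alpha-\log\beta)=\cmi$. Item 1 follows because $J(\kappa,t)=J(\kappa,\bar t)$.

For item 3, the matrix $M=\omega^{-1/2}(\rho/\kappa)\omega^{-1/2}$ satisfies $0\preceq M\preceq1$ and $\tr M\le\tr(\gamma^{-1}\rho)/\kappa=bc/\kappa$. We have $Z=\int_0^\infty\omega_L^{1/2}e^{-u\omega_L}Me^{-u\omega_R}\omega_R^{1/2}\,du$, so Cauchy--Schwarz gives $\|Z\|\le1/2$. In an eigenbasis of $\omega$ we have $|Z_{ij}|\le|M_{ij}|$, so $\|Z\|_2^2\le\tr M$. The argument for $W_\infty$ is the same, and $W$ is entrywise smaller than $W_\infty$ in an eigenbasis of $\nu$.
\end{proof}

\subsection{The filter and the residual}

\begin{lemma}[A filter]\label{lem:filter}
Let $m=\lceil3\ell\rceil$. There is a function $h(x)=\sum_{i=0}^m\xi_ie^{-u_ix}$, with $\sum_i|\xi_i|\le9$ and $\tau\lesssim u_i\le\tau$, such that $f=1-h$ satisfies $|f(x)|\,e^{-\tau x}\le2^{-m}$ for all $x\ge0$.
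\end{lemma}

\begin{proof}
Let the $u_i$ be the $m+1$ Chebyshev extremal points of $[\tau/(2m^2),\tau/2]$. Let $\xi_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial. These values alternate in sign, so $\sum_i|\xi_i|$ is the degree-$m$ Chebyshev polynomial evaluated at $\frac{m^2+1}{m^2-1}$. This is at most $(\frac{m+1}{m-1})^m\le9$. Now $h(x)$ is the value at $0$ of the polynomial interpolating $u\mapsto e^{-ux}$. The interpolation remainder gives $|f(x)|\le(\tau x/2)^{m+1}/(m+1)!\le2^{-m}e^{\tau x}$.
\end{proof}

\begin{definition}[Residual statistics]
The \emph{residual} is $T=s\rho-\omega_LW-W\omega_R=\cL(Z-W)$. For a matrix $Y$, let
\begin{equation}\label{eq:F}
\cF(Y)=\int_0^b\tr\big(e^{-v\omega_L}\,Y\,e^{-v\omega_R}\,Y^\dagger\big)\,dv.
\end{equation}
The \emph{plain statistic} is $F(\kappa,t)=\cF(T)$. The \emph{filtered statistic} is $F^*(t)=\cF\big(f(\nu_L)Tf(\nu_R)\big)$, taken at $\kappa=1$.
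\end{definition}

For $q>0$ we have $1/(q+\mu)\le(1-e^{-bq})/q\le\min(1/q,b)$. Therefore
\begin{equation}\label{eq:Fbounds}
\langle Y,(\cL+\mu)^{-1}Y\rangle\le\cF(Y)\le\min\big\{\langle Y,\cL^{-1}Y\rangle,\ b\|Y\|_2^2\big\}.
\end{equation}

\section{Relative-error estimates of the residual}\label{sec:estimate}

Our estimators draw a random number of copies and then measure an observable $O$ on them. Let $\err(O,x)$ be the root mean square deviation of the outcome from $x$. This is a seminorm of $O-x$, so it obeys the triangle inequality even for observables that do not commute. This section proves the following.

\begin{proposition}\label{prop:estimate}
There is $K\lesssim1$ such that the following holds whenever $\lambda=b/n$ satisfies $\tau\lambda\le1/K$. One can draw a single collection of copies, of expected size $\lesssim n$, with this property. For every $\kappa\ge1$, $t\in(0,1)$, and $\cF\in\{F(\kappa,t),F^*(t)\}$, there is an observable $O_\cF$ on these copies with
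\[
\err(O_\cF,\cF)\lesssim\Lambda^2\lambda+\Lambda\sqrt{\lambda\cF}+\sqrt{\tau\lambda}\,\cF,\qquad\text{where }\Lambda=1+\sqrt{b\,F(\kappa,t)}.
\]
For $\cF=F^*(t)$, the quantity $\Lambda$ is taken at $\kappa=1$.
\end{proposition}

Section~\ref{sec:gauss} defines the estimator and compares it to a Gaussian model. Section~\ref{sec:norms} introduces the norms we need. Sections~\ref{sec:normal} and~\ref{sec:network} put each term of the model into a normal form and bound it. Throughout, $\kappa\ge1$.

\subsection{The estimator and its Gaussian model}\label{sec:gauss}

Substitute the definitions of $f$, $T$, and $W$ into~\eqref{eq:F}. The resulting formula has a constant number of \emph{letters}. Each is either $X$ or $e^{-uX}$, where $X=\sum_\sS x_\sS\rho_\sS$ is a combination of marginals with $x_\sS\in[0,1]$ and $\sS\in\{\B,\A\B,\B\C,\A\B\C\}$.

Given a copy of $\rho$, regard $\swap_\sS$ as a matrix on $\sS$ whose $(i,j)$ entry is the operator $|j\rangle\langle i|$ on that copy. Its entrywise expectation is $\rho_\sS$. Entries belonging to different copies commute.

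\begin{definition}[The estimator]
Let $q(y)=1/(\theta+\min(y,1-y))$, and let $N$ be a large integer. Give each letter its own copies, and make the following substitutions.
\begin{enumerate}
\item In a letter $X$, replace each $\rho_\sS$ by the average of $\swap_\sS$ over $n$ fresh copies.
\item Replace a letter $e^{-uX}$ by $\prod_{i=1}^N\big(1-\frac uN\sum_\sS x_\sS\widehat\rho_{\sS,i}\big)$. With $y_i=(i-\frac12)/N$, the matrix $\widehat\rho_{\sS,i}$ equals $\frac{N}{nq(y_i)}\swap_\sS$ on a fresh copy with probability $nq(y_i)/N$, and is zero otherwise. These choices are independent.
\end{enumerate}
The same copies serve all values of $\kappa$, $t$, and the summation and integration variables. Formula~\eqref{eq:F} then gives an operator $\widehat\cF$ on the copies, and we set $O_\cF=(\widehat\cF+\widehat\cF^\dagger)/2$.
\end{definition}

Since $\int_0^1q\lesssim1$, the expected number of copies is $\lesssim n$. Below, a \emph{Gaussian on $\sS$} is a matrix $\bG$ on $\sS$ with independent standard complex Gaussian entries.

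\begin{lemma}[Gaussian comparison]\label{lem:gauss}
In the formula for $\widehat\cF$, replace each average of swaps by $\rho_\sS+n^{-1/2}\bG\rho_\sS^{1/2}$ and each $\widehat\rho_{\sS,i}$ by $\rho_\sS+\sqrt{N/(nq(y_i))}\,\bG\rho_\sS^{1/2}$, using independent Gaussians. The resulting random number $\boldsymbol F$ satisfies $\err(O_\cF,\cF)^2\le\mathbb E|\boldsymbol F-\cF|^2$.
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the expectation over the random choices and the state of the copies. Applying the linear functional $\tr(M\,\cdot)$ to $\swap_\sS$ gives the operator $M$ on the copy, and
\[
\langle MM^\dagger\rangle=\|\rho_\sS^{1/2}M\|_2^2=\mathbb E\,|\tr(M\bG\rho_\sS^{1/2})|^2.
\]
Thus each operator-valued variable has the same mean as its replacement, and its covariance matrix is smaller in the PSD order.

The formula is affine in each variable. Expand it in the centered variables. Terms involving different sets of variables are orthogonal. The second moment of each term is a quadratic form in the tensor product of its covariance matrices, and tensor products preserve the PSD order. Hence $\langle(\widehat\cF-\cF)(\widehat\cF-\cF)^\dagger\rangle\le\mathbb E|\boldsymbol F-\cF|^2$.

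Taking the adjoint reverses all products. This preserves~\eqref{eq:F}, and $q(y)=q(1-y)$, so $\widehat\cF^\dagger$ is $\widehat\cF$ with its copies relabeled. It obeys the same bound, and the triangle inequality finishes the proof.
\end{proof}

Group the terms of $\boldsymbol F$ by the number of Gaussians in each letter and the registers they act on. Within a group, different choices of the indices $i$ give orthogonal terms. So, as $N\to\infty$, the second moment of a group becomes an integral over the positions of its Gaussians. Explicitly, a letter $e^{-uX}$ with $j$ Gaussians is replaced by
\begin{equation}\label{eq:dyson}
e^{-g_0uX}\prod_{i=1}^j\Big(\frac{u\,x_{\sS_i}}{\sqrt{nq(y_i)}}\,\bG_i\,\rho_{\sS_i}^{1/2}\,e^{-g_iuX}\Big),
\end{equation}
and the second moment is integrated over $0<y_1<\dots<y_j<1$. Here $g_0,\dots,g_j$ are the lengths of the intervals into which these points cut $[0,1]$.

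The term with no Gaussians converges to $\cF$. All these limits are uniform in $\rho$ and the parameters, and the simplex volume $1/j!$ makes the sum over groups converge uniformly. We fix $N$ so large that passing to the limit costs at most $\lambda$ in the error, and work with~\eqref{eq:dyson} from now on.

\subsection{Norms that track partial traces}\label{sec:norms}

Each operator $X$ below comes with an \emph{$\A$-free part} $X^\circ$, which does not act on $\A$. We set $\rho^\circ=\alpha^\circ=0$, while $\beta$, $\gamma$, $\Gamma_\C$, and scalars are their own $\A$-free parts. Sums, products, adjoints, and functions are applied to $X$ and $X^\circ$ separately. With $X'=X-X^\circ$, define
\[
\tn X=\|X^\circ\|+\max\big\{\|X'\|,\ \|X'\Gamma_\A\|,\ \|\Gamma_\A^\dagger X'\|\big\},\qquad\tn X_2=\|X^\circ\|_2+\|X'\|_2.
\]
The norm $\|X^\circ\|_2$ is computed without $\A$. From $(XY)'=X^\circ Y'+X'Y^\circ+X'Y'$, we get
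\begin{equation}\label{eq:mult}
\tn{XY}\le\tn X\,\tn Y,\qquad\tn{XY}_2\le\tn X\,\tn Y_2,\qquad\tn{XY}_2\le\tn X_2\,\tn Y.
\end{equation}
An operator with input space $\A\B$ satisfies $\tn X_2\le\sqrt b\,\tn X$. If $X^\circ=0$, then $\tn X\le\|X\|_2$.

\begin{definition}
An operator $X$ on $\A\B\C$ is
\begin{itemize}
\item \emph{bounded} if $\tn X\lesssim1$, and \emph{simple} if it is bounded and neither $X$ nor $X^\circ$ acts on $\C$;
\item \emph{small} if it is bounded and $\tn X_2\lesssim\sqrt b$;
\item \emph{tame} if it is the sum of a simple operator and a small operator;
\item a \emph{column core} if $\tn{X\Gamma_\C}\lesssim1$, and a \emph{row core} if $X^\dagger$ is a column core.
\end{itemize}
\end{definition}

A column core remains one when multiplied by a bounded operator on the left or a simple operator on the right. Cores need not be bounded, but they satisfy
\begin{equation}\label{eq:core}
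\tn X_2\lesssim\sqrt b\qquad\text{and}\qquad\tn X\lesssim\sqrt c.
\end{equation}
For a column core, the first bound holds because $\tn X_2=\tn{X\Gamma_\C}_2$. The second holds because $X$ is recovered from $X\Gamma_\C\otimes I_\C$ by applying $\Gamma_\C^\dagger$, which has norm $\sqrt c$.

For $X\in\{\nu_L,\nu_R\}$, put $\overline X=X+\theta$ and allow $u\in[0,\tau]$. For $X\in\{\omega_L,\omega_R\}$, put $\overline X=X+\theta/c$ and allow $u\in[0,b]$. In both cases, let $Q_{X,u}=(1+u_+X)^{-1/2}$. The next lemma is proved in Section~\ref{sec:deferred}.

\begin{lemma}[Norm estimates]\label{lem:norms}
Let $X$ and $u$ be as above, and let $Q=Q_{X,u}$. The following hold, as do their mirror images under $t\leftrightarrow\bar t$.
\begin{enumerate}
\item[(a)] The operators $Q$ and $(\theta+g)^{p/2}Q^{-p}e^{-guX}$, for $g\in[0,1]$ and $p\in\{0,1,2\}$, are tame. The operator $\sqrt{u_+}\,\overline X^{1/2}Q$ is bounded, and $\tn{\overline\omega_L^{1/2}}_2\lesssim1$.
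\item[(b)] The operators $\overline X^{-1}X$, $\ \overline\omega_L^{-1/2}s\rho\,\overline\omega_R^{-1/2}$, and $\overline\nu_L^{-1/2}s\alpha\,\overline\nu_R^{-1/2}$ are bounded.
\item[(c)] If $x_\sS\rho_\sS$ is a summand of $X$ and $x^2\le x_\sS$, then $x\bG\rho_\sS^{1/2}$ has the same distribution as $\bG M\overline X^{1/2}$ for a bounded $M$. This $M$ is simple if $X\in\{\nu_L,\nu_R\}$, and $M^\circ=0$ if $\sS$ contains $\A$.
\item[(d)] The operator $\overline\omega_L^{1/2}\,\overline\nu_L^{-1/2}$ is a column core.
\item[(e)] Let $v\le b$, and let $Q'$ be $Q_{\omega_L,v}$, or $Q_{\nu_L,u_i}$ with $u_i$ from Lemma~\ref{lem:filter}. Then $\sqrt{v_+}\,Q'(\omega_L+\mu)^{1/2}$ and $(\omega_L+\mu)^{-1/2}\,\overline\omega_L^{1/2}$ are bounded.
\item[(f)] The operators $W$ and $\overline\nu_L^{-1/2}W\,\overline\nu_R^{1/2}$ are simple, and $\tn{(\omega_L+\mu)^{1/2}W(\omega_R+\mu)^{-1/2}}\lesssim\Lambda$.
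\end{enumerate}
\end{lemma}

Since $s^2\le\bar t/\kappa$, item (c) also covers the letters $s\rho$ and $s\alpha$, with $X=\omega_R$ and $X=\nu_R$ respectively.

\subsection{A normal form}\label{sec:normal}

By items (a) and (c), expression~\eqref{eq:dyson} can be written as
\begin{equation}\label{eq:exp}
w\cdot Q\,M_0\prod_{i=1}^j\Big(\sqrt{u_+/n}\;\bG_iM_i\Big)\,Q,\qquad w=\prod_{i=0}^j(\theta+g_i)^{-1/2}.
\end{equation}
If $X$ is $\nu_L$ or $\nu_R$, every $M_i$ is simple. Otherwise, $M_0$ is tame and $M_1,\dots,M_j$ are small. To obtain this form, use $p=1$ on every interval but the last, and $p=2$ on the last. The extra factor $(\theta+g_j)^{-1/2}$ is cancelled by $q(y_j)^{-1/2}\le(\theta+g_j)^{1/2}$, and the other factors $q(y_i)^{-1/2}$ are at most $1$. Since some $g_i$ is at least $1/(j+1)$,
\begin{equation}\label{eq:w}
\int w^2\,dy_1\cdots dy_j\le(j+1)^2\log^j(1+\tau).
\end{equation}

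Fix $v$ in~\eqref{eq:F}, and write both $e^{-v\omega_L}$ and $e^{-v\omega_R}$ in the form~\eqref{eq:exp}. Attach their outer factors $Q$ to the neighboring $Y$ and $Y^\dagger$. We call
\[
\sqrt{v_+}\;Q_{\omega_L,v}\,Y\,Q_{\omega_R,v}
\]
and the corresponding expression for $Y^\dagger$ the two \emph{sides}. The measure on $v$ is now $dv/v_+$, which has total mass $\lesssim1$. The second side has the same form as the first with $t\leftrightarrow\bar t$, so we discuss only the first.

By~\eqref{eq:Fbounds}, the part of a side that contains no Gaussians equals $\sqrt\cF\,Y_0$, where $Y_0^\circ=0$ and $\|Y_0\|_2\le2$. We call $Y_0$ a \emph{quiet side}. In particular, it is small.

The rest of the side is a combination of \emph{noisy sides}. To specify one, choose a term of each filter (if there are filters), one of the three summands $s\rho$, $\omega_LW$, $W\omega_R$ of $T$, and a nonempty placement of Gaussians. If no Gaussian is placed in $W$, we keep $W$ as a single matrix. Otherwise we fix $u$. In that case, \eqref{eq:exp} and items (a)--(c) show that the integrand of $W$ is
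\begin{equation}\label{eq:Wu}
u_+^{-1}\,Q_{\nu_L,u}\,\big(\text{simple factors, and Gaussians with coefficient }\sqrt{u_+/n}\big)\,Q_{\nu_R,u},
\end{equation}
apart from weights $w$. We absorb $u_+^{-1}$ into the measure on $u$, which then also has mass $\lesssim1$.

\begin{lemma}[Normal form]\label{lem:normal}
Apart from weights $w$, a noisy side is $\Lambda$ times a product of Gaussians, tame factors, and at most one core, with the following properties.
\begin{enumerate}
\item One Gaussian, called \emph{principal}, has coefficient $n^{-1/2}$. Every other Gaussian has coefficient at most $\sqrt{2\tau/n}$, and at most $\sqrt{2b/n}$ if it acts on $\C$.
\item If there is no core, the principal Gaussian acts on $\C$. Otherwise it does not, and it immediately follows a column core or immediately precedes a row core.
\item The factor after a Gaussian that acts on $\C$ is small or a core. The factor after a Gaussian that acts on $\A$ has zero $\A$-free part.
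\item Some factor has zero $\A$-free part.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_\leftarrow$ and $Q_\rightarrow$ be the factors immediately to the left and right of the chosen summand of $T$. Each is the outer factor of a filter exponential or of $e^{-v\omega_L}$ or $e^{-v\omega_R}$, so Lemma~\ref{lem:norms}(e) applies to it. We must absorb the factor $\sqrt{v_+}$ and choose the principal Gaussian. Take the first of the following cases that applies.

\emph{Case 1: the letter $s\rho$ or $\omega_R$ carries a Gaussian.} Make it principal. It is followed by $\sqrt{v_+}\,M\overline\omega_R^{1/2}Q_\rightarrow$, which is small by (a) and (e).

\emph{Case 2: $W$ contains a Gaussian.} Suppose the summand is $\omega_LW$. Make the first Gaussian in~\eqref{eq:Wu} principal, which frees a factor $\sqrt{u_+}$. By (a) and (d), $\sqrt{u_+}\,\overline\omega_L^{1/2}Q_{\nu_L,u}$ is a column core. Absorb into it the simple factors up to the principal Gaussian. If $\omega_L$ carries no Gaussian, the remaining factor $\sqrt{v_+}\,Q_\leftarrow\omega_L\overline\omega_L^{-1/2}$ is bounded by (b) and (e), and we absorb it too. If $\omega_L$ carries a Gaussian, we give that Gaussian the coefficient $\sqrt{v_+/n}$ and absorb its factor $M$ into the core.

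If the summand is $W\omega_R$, then $\omega_R$ carries no Gaussian. The mirror argument gives a row core after the last Gaussian of $W$.

\emph{Case 3: $\omega_L$ carries a Gaussian.} Make it principal. It is followed by $\sqrt{v_+}\,M\overline\omega_L^{1/2}WQ_\rightarrow$. This has $\tn\cdot\lesssim\Lambda$ by (e) and (f), and $\tn\cdot_2\lesssim\sqrt b$ by (a). So it is $\Lambda$ times a small factor.

\emph{Case 4: only the filters contain Gaussians.} Suppose the left filter contains one. Make its last Gaussian principal, which frees a factor $\sqrt{(u_i)_+}$. Since $\sqrt{(u_i)_+}\,Q_\leftarrow\overline\nu_L^{1/2}$ is simple, it suffices to show that $\sqrt{v_+}\,\overline\nu_L^{-1/2}XQ_\rightarrow$ is $\Lambda$ times a row core, for each summand $X$ of $T$.

For $X=s\rho$ and $X=\omega_LW$, factor out the row core $\overline\nu_L^{-1/2}\overline\omega_L^{1/2}$. What remains has $\tn\cdot\lesssim\Lambda$ by (b), (e), and (f). For $X=W\omega_R$, use
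\[
\big(\overline\nu_L^{-1/2}W\,\overline\nu_R^{1/2}\big)\big(\overline\nu_R^{-1/2}\overline\omega_R^{1/2}\big)\big(\sqrt{v_+}\,\overline\omega_R^{-1/2}\omega_RQ_\rightarrow\big),
\]
whose factors are simple, a row core, and bounded. If only the right filter contains a Gaussian, the mirror argument gives a column core before its first Gaussian.

This proves items 1 and 2. Item 3 follows from the construction, \eqref{eq:exp}, and (c). Item 4 holds because each summand of $T$ contains a letter $s\rho$ or $s\alpha$, with or without a Gaussian.
\end{proof}

\subsection{Bounding the tensor network}\label{sec:network}

Each term of $\boldsymbol F-\cF$ is now the trace of a cyclic product with $k\ge1$ Gaussians and $O(k)$ other factors. Item 3 of Lemma~\ref{lem:normal} holds for the whole product, by~\eqref{eq:exp} and (c).

\begin{lemma}\label{lem:network}
Remove from such a trace the coefficients of the Gaussians and the scalars $w$, $\Lambda$, and $\sqrt\cF$. What remains has root mean square at most $K^kb^{k/2}$. The one exception is when both sides have cores and some Gaussian acts on $\C$, in which case the bound is $\sqrt c\,K^kb^{k/2}$.
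\end{lemma}

\begin{proof}
Split each tame factor that is not already small into its simple and small parts. Then split each factor as $X^\circ+X'$; if the original factor had zero $\A$-free part, only the primed pieces are needed. This gives $2^{O(k)}$ terms, and we bound each one. Every factor now acts on a definite set of registers. It always acts on $\B$, it acts on $\A$ if it is primed, and it acts on $\C$ if it is small or a core.

The Gaussians cut the cyclic product into $k$ \emph{arcs}. For now, take each arc to be one node of a tensor network, acting on the registers that its factors act on. Draw the trace as three closed wires, each passing through the nodes and Gaussians that act on its register. By Lemma~\ref{lem:normal}, every wire meets a node, and no wire runs directly from a Gaussian to a Gaussian.

Delete the Gaussians, leaving free legs. The trace is a multilinear form in the Gaussian entries, and its coefficient tensor is the contraction of the remaining network. Hence its root mean square is the Frobenius norm of that contraction. If no wire joins a node to itself, Cauchy--Schwarz bounds this by the product of the Frobenius norms of the nodes.

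A node with at most one core has Frobenius norm at most $\sqrt b$, up to a factor $K$ for each of its factors. To see this when the node acts on $\C$, use~\eqref{eq:mult} with $\tn\cdot_2$ on the core, or on a small factor if there is no core. When it does not act on $\C$, use $\tn X_2\le\sqrt b\,\tn X$. A node with a quiet side and no core obeys the same bound without the $\sqrt b$.

\emph{A loop on $\A$.} Suppose the $\A$ wire joins a node with at most one core to itself. Then this node contains all the primed factors, and there is at least one from each side. Write the node as $P_1P_2$ with $P_1^\circ=P_2^\circ=0$. We have
\[
\|\tr_\A(P_1P_2)\|_2\le\min\big\{\|\Gamma_\A^\dagger P_1\|\,\|P_2\|_2,\ \|P_1\|_2\,\|P_2\Gamma_\A\|\big\}.
\]
So the bounds of the previous paragraph still hold after the loop is contracted.

It remains to handle loops on $\C$ and arcs with two cores.

\emph{Some Gaussian acts on $\C$.} Then there is no loop on $\C$. If an arc has two cores, bound one of them by $\tn X\lesssim\sqrt c$, using~\eqref{eq:core}. This gives the claim and its exception.

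\emph{No Gaussian acts on $\C$.} Then each side has a \emph{marked} factor acting on $\C$: either its core or the quiet side itself. At least one side is noisy, since the Gaussians outside the sides all act on $\C$. If the marked factors lie in different arcs, there is no loop on $\C$, and we are done.

If one arc contains a quiet side and a core, cut it between them into two nodes. Their norms multiply to $\sqrt b$, up to factors of $K$, and again there is no loop on $\C$.

Finally, suppose one arc contains two cores. By item 2 of Lemma~\ref{lem:normal}, it begins with a row core and ends with a column core $X$. Cut off $X$ as a separate node. The other $k$ nodes contract to a tensor of Frobenius norm at most $K^kb^{k/2}$. No wire joins $X$ to itself, because the other side also acts on $\A$ and $\C$.

Both $\C$ legs of $X$ are contracted with this tensor. So are all its left legs, by item 3 and because $X$ does not begin its arc. Its free legs are thus its right $\B$ leg and possibly its right $\A$ leg. As a linear map from its contracted legs to its free legs, $X$ has operator norm $\|X\Gamma_\C\|$ or, if it acts on $\A$ and both $\A$ legs are contracted, $\|X\Gamma_\C\Gamma_\A\|$. Either is at most $\tn{X\Gamma_\C}\lesssim1$. So attaching $X$ costs only a factor $K$.
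\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
Assign one factor $\sqrt b$ from Lemma~\ref{lem:network} to each Gaussian. A principal Gaussian then costs $\sqrt\lambda$, and every other Gaussian costs at most $\sqrt{2\tau\lambda}$. In the exceptional case, the Gaussian acting on $\C$ is not principal. It costs at most $\sqrt{2b\lambda}$, which absorbs the extra $\sqrt c$ because $bc\le\tau$.

There are $2^{O(k)}$ groups with $k$ Gaussians. Within each, we integrate over the positions using~\eqref{eq:w}. We then apply the triangle inequality over the groups, the filter terms, and the variables $u$ and $v$, whose total weight is $\lesssim1$ per group. Separating the terms with two, one, and no noisy sides, Lemma~\ref{lem:gauss} gives
\[
\err(O_\cF,\cF)\le\lambda+\Lambda^2\lambda\sum_{k\ge2}K^k(\tau\lambda)^{\frac{k-2}2}+\Lambda\sqrt{\lambda\cF}\sum_{k\ge1}K^k(\tau\lambda)^{\frac{k-1}2}+\cF\sum_{k\ge1}K^k(\tau\lambda)^{\frac k2}.
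\]
When $K\sqrt{\tau\lambda}\le1/2$, each series is at most twice its first term.
\end{proof}

\subsection{Proof of the deferred norm estimates}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
Define
\[
\pi(X)=\begin{pmatrix}X^\circ&0&0\\X'\Gamma_\A&X&0\\\tr_\A X'&\Gamma_\A^\dagger X'&X^\circ\end{pmatrix},
\]
where the middle block includes $\A\overline\A$ and the outer blocks do not. Multiplying out shows that $\pi(XY)=\pi(X)\pi(Y)$. Moreover, $\tn X\le2\|\pi(X)\|$, and $\tn X_2$ is at most twice the Frobenius norm of the first block column of $\pi(X)$.

Let $X\in\{\omega_L,\omega_R,\nu_L,\nu_R\}$, and let $D=D_X$ be the block diagonal part of $\pi(X)$. We have $0\preceq X'\preceq X\preceq2$. Because $\kappa\ge1$, we also have $\tr_\A X'\preceq X^\circ$. Hence every block of $D^{-1/2}\pi(X')D^{-1/2}$ has norm at most $1$, and
\[
\pi(X)=D^{1/2}(1+E)D^{1/2},\qquad E\text{ strictly block lower triangular},\quad\|E\|=O(1).
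\]
Let $z$ be a nonzero complex number with $x+|z|=O(|x+z|)$ for all $x\in[0,2]$. The Neumann series in $E$ stops after three terms, so
\begin{equation}\label{eq:res}
\pi\big((X+z)^{-1}\big)=(D+z)^{-1/2}B_z(D+z)^{-1/2},\qquad\|B_z\|=O(1).
\end{equation}
We draw two consequences for any shift $z_0\in[\theta/(4c),1]$.

\emph{Holomorphic functions.} Let $\phi$ be holomorphic near the sector $\Sigma=\{|\zeta|\le4,\ |\arg\zeta|\le\pi/4\}$. For $\zeta\in\partial\Sigma$, the point $z=z_0-\zeta$ is admissible in~\eqref{eq:res}, and $|z|=\Omega(z_0+|\zeta|)$. Cauchy's formula gives
\begin{equation}\label{eq:holo}
\tn{\phi(X+z_0)}\lesssim\sup_\Sigma|\phi|.
\end{equation}
If $X\in\{\omega_L,\omega_R\}$ and $z_0\ge\mu/4$, then $\phi(X+z_0)/\sup_\Sigma|\phi|$ is also tame. Indeed, $z(X+z)^{-1}=1-(X+z)^{-1}X$. By~\eqref{eq:res} and $\tr X^\circ\le1$, the first block column of $\pi((X+z)^{-1}X)$ has Frobenius norm $O(|z|^{-1/2})=O(\sqrt b)$. So $z(X+z)^{-1}$ is tame along the whole contour.

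\emph{Square roots.} Insert~\eqref{eq:res} into $x^{-1/2}=\frac1\pi\int_0^\infty z^{-1/2}(x+z)^{-1}dz$. The product of $\pi((X+z_0)^{-1/2})$ and $(D+z_0)^{1/2}$, in either order, then has norm at most
\[
O(1)\int_0^\infty\frac{\min(1,z^{-1/2})}{\sqrt{z(z_0+z)}}\,dz\lesssim1.
\]
Multiplying by $\pi(X+z_0)$ handles the positive square root. Thus
\begin{equation}\label{eq:sqrt}
\pi\big((X+z_0)^{\pm1/2}\big)=B\,(D+z_0)^{\pm1/2}=(D+z_0)^{\pm1/2}B'
\end{equation}
for some $B,B'$ of norm $\lesssim1$. These do not act on $\C$ if $X$ does not. We now check the six items.

(a) Apply~\eqref{eq:holo} and the tameness statement after it, with $z_0=1/(2u_+)$. The functions are $(\frac12+u_+\zeta)^{-1/2}$ and $(\frac12+u_+\zeta)^{p/2}e^{-gu(\zeta-z_0)}$. On $\Sigma$, these are $O(1)$ and $O((\theta+g)^{-p/2})$ respectively. The other two claims follow from~\eqref{eq:sqrt}, using $u_+\theta\le2$ and $\tr\overline\omega_L^{\,\circ}\le1+b\theta$.

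(b) The first claim follows from~\eqref{eq:res}. The matrix $D_{\omega_L}^{-1/2}\pi(s\rho)D_{\omega_R}^{-1/2}$ equals $D_{\omega_L}^{-1/2}\pi(\omega_L')D_{\omega_L}^{-1/2}$, so it has norm $O(1)$. Now apply~\eqref{eq:sqrt}. The argument for $s\alpha$ is the same.

(c) If $\sS$ does not contain $\A$, take $M=x\rho_\sS^{1/2}\overline X^{-1/2}$, and use~\eqref{eq:sqrt} with $x^2\pi(\rho_\sS)\preceq D$. Otherwise, take $M=(x^2\overline X^{-1/2}\rho_\sS\overline X^{-1/2})^{1/2}$. The distributions agree because the law of $\bG P$ depends only on $P^\dagger P$. As in (b), $\|\pi(M^2)\|\lesssim1$. In particular, $M^2$ and $\tr_\A M^2$ have norm $\lesssim1$. Since $M$ is Hermitian and $M^\circ=0$, it is bounded.

(d) We have $\tr_\C(D_{\omega_L}+\theta/c)=D_{\nu_L}+\theta$. Hence $(D_{\omega_L}+\theta/c)^{1/2}(D_{\nu_L}+\theta)^{-1/2}\Gamma_\C$ is an isometry. Apply~\eqref{eq:sqrt}.

(e) By~\eqref{eq:sqrt}, it suffices to check the claims for the block diagonal parts. Only $Q'=Q_{\nu_L,u_i}$ needs comment. Here $D_{\omega_L}\preceq cD_{\nu_L}$, so the squared norm is at most $v_+(c/u_i+\mu)\lesssim1$, using $bc\le\tau\lesssim u_i$.

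(f) By (a) and (b), the integrands of $W$ and of $\overline\nu_L^{-1/2}W\,\overline\nu_R^{1/2}$ have $\tn\cdot\lesssim1/u_+$. This proves the first two claims. For the last, put $P_L=\omega_L+\mu$ and $P_R=\omega_R+\mu$. The definition of $T$ gives $W=(\cL+2\mu)^{-1}(s\rho+2\mu W-T)$, and therefore
\[
P_L^{1/2}WP_R^{-1/2}=\int_0^\infty P_Le^{-uP_L}\,M\,e^{-uP_R}\,du\;-\;P_L^{1/2}\,(\cL+2\mu)^{-1}(T)\,P_R^{-1/2}.
\]
Here $M=P_L^{-1/2}(s\rho+2\mu W)P_R^{-1/2}$ is bounded by (b), (e), and~\eqref{eq:sqrt}. By~\eqref{eq:holo} with $z_0=\mu/2$, the integrand has $\tn\cdot\lesssim e^{-u\mu/4}/u_+$. So the integral is bounded.

In an eigenbasis of $\omega$, the last term multiplies each entry of $T$ by $\sqrt{x/y}/(x+y)$, where $x,y\ge\mu$ are eigenvalues of $P_L,P_R$. The square of this multiplier is at most $b/(x+y)$. By~\eqref{eq:Fbounds}, the term has Frobenius norm at most $\sqrt{bF(\kappa,t)}$. Its $\A$-free part is zero, so the same bound holds for $\tn\cdot$.
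\end{proof}

\section{Testing quantum Markov chains}

We now prove Theorem~\ref{thm:tool} and deduce Theorem~\ref{thm:main}. Let $t_0=\eta^2/a$, and define
\begin{equation}\label{eq:S}
\cS=\int_{t_0}^{1/2}\Big[\frac{ac}{\eta^2}\,F^*(t)+c\,F(1,t)+c\int_1^{a/\eta}\kappa\,F(\kappa,t)\,\frac{d\kappa}{\kappa}\Big]\frac{dt}{t}.
\end{equation}
The first term will control $\kappa\le1$, and the third will control $\kappa\ge1$. The second accounts for the factor $\Lambda$ in the error of the first. The algorithm is given in Figure~\ref{fig:alg}.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
The parameters $\eta$ and $n$ are set in Section~\ref{sec:final}, and $K\ge1$ is the number in Theorem~\ref{thm:tool}.
\begin{enumerate}
\item Draw copies of $\rho$ as in Proposition~\ref{prop:estimate}. Stop and reject if their number would exceed $100$ times its expectation.
\item Form the observable $O$ by replacing each statistic $\cF$ in~\eqref{eq:S} with $O_\cF$.
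\item Measure $O$. Accept if the outcome is at most $2K\eta^2$, and reject otherwise.
\end{enumerate}
\end{minipage}}
\caption{The conditional independence tester.}\label{fig:alg}
\end{figure}

\subsection{Completeness}

\begin{lemma}\label{lem:complete}
If $\cmi=0$, then $\cS\lesssim\eta^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic} and continuity of $J$, we have $Z=W_\infty$ for all $\kappa$ and $t$. So $T=\cL(E)$, where $E=e^{-\tau\nu_L}W_\infty e^{-\tau\nu_R}$. Since $qe^{-2\tau q}\le\theta$ for $q\ge0$, equation~\eqref{eq:Fbounds} gives
\[
F(\kappa,t)\le\langle E,\cL_0(E)\rangle\le\theta\|W_\infty\|_2^2\le b\theta/\kappa.
\]
The plain statistics therefore contribute $\lesssim bc\theta\le\eta^2$ to $\cS$.

For the filtered statistic, write
\[
f(\nu_L)Tf(\nu_R)=f(\nu_L)\,\omega_L\,\big(Ef(\nu_R)\big)+\big(f(\nu_L)E\big)\,\omega_R\,f(\nu_R).
\]
By Lemma~\ref{lem:filter}, both $Ef(\nu_R)$ and $f(\nu_L)E$ have Frobenius norm at most $2^{-m}\sqrt{bc}$ on $\A\B\C$. The other factors have operator norm $O(1)$. Thus $F^*(t)=O(4^{-m}b^2c)=O(\eta^4/(ac))$, as required.
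\end{proof}

\subsection{Soundness}

Take $\kappa=1$, so that $\omega=\gamma+\rho$ and $\nu=\beta+\alpha$. Consider the channel
\[
\cR(X)=\omega^{1/2}\nu^{-1/2}X\nu^{-1/2}\omega^{1/2}
\]
from $\A\B$ to $\A\B\C$. It maps $\nu$ to $\omega$. The next lemma says that it nearly maps $\alpha$ to $\rho$ when $\cS$ is small.

\begin{lemma}[Recovery]\label{lem:recover}
The matrix $\Delta=\rho-\cR(\alpha)$ satisfies $\|\Delta\|_1\lesssim\eta+\sqrt\cS$.
\end{lemma}

We first show how this gives soundness.

\begin{lemma}\label{lem:sound}
Every state satisfies $\cmi\lesssim\eta+\sqrt\cS$.
\end{lemma}

\begin{proof}
We bound the integral in Lemma~\ref{lem:basic}. Since $J\le\min(1,a\kappa,a/\kappa)$, the region where $t<t_0$ or $\kappa\notin[\eta/a,a/\eta]$ contributes $\lesssim\eta$.

Suppose $\kappa\ge1$, and let $E=Z-W$. By Cauchy--Schwarz, \eqref{eq:Fbounds}, and Lemma~\ref{lem:basic},
\[
\|E\|_\cL^2=\langle E,T\rangle\le\sqrt{F(\kappa,t)}\,\sqrt{\|E\|_\cL^2+\mu\|E\|_2^2}\le\sqrt{5c\,F(\kappa,t)/\kappa}.
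\]
So $J\le\frac2t\sqrt{5c\kappa F(\kappa,t)}$ for $t\le1/2$. By Cauchy--Schwarz for the measure $\frac{dt}t\frac{d\kappa}\kappa$, this range contributes $\lesssim\sqrt\cS$.

Suppose $\kappa\le1$. Let $X$ attain the maximum in~\eqref{eq:var}, so that $\|X\|\le1/(2\sqrt{t\bar t})$. Use $\cR^\dagger(X)$ as a trial matrix for $\Phi_0$. The map $\cR^\dagger$ is unital and completely positive, so $\cR^\dagger(X)^\dagger\cR^\dagger(X)\preceq\cR^\dagger(X^\dagger X)$, and likewise for $XX^\dagger$. Moreover,
\[
\cR(\alpha)=\rho-\Delta,\qquad\cR(\alpha+\kappa\beta)=\rho+\kappa\gamma-(1-\kappa)\Delta.
\]
It follows that $J=\Phi_1-\Phi_0\le(2\|X\|+\|X\|^2)\|\Delta\|_1\le\|\Delta\|_1/(t\bar t)$. This range contributes $\lesssim\|\Delta\|_1$, and Lemma~\ref{lem:recover} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
Throughout, $\kappa=1$, so $\tr\omega=a+1$. The identity $\frac1\pi\int_0^1\frac{dt}{\sqrt{t\bar t}\,(tx+\bar ty)}=(xy)^{-1/2}$ gives
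\[
\Delta=\frac1\pi\int_0^1\omega^{1/2}(Z-W_\infty)\,\omega^{1/2}\,\frac{dt}{t\bar t}.
\]
Let $\Pi$ project onto the eigenvalues of $\omega$ that are at least $x_0=\eta^2/(bc)$. Then $1-\Pi\preceq x_0\omega^{-1}$. Both $\tr(\omega^{-1}\rho)$ and $\tr(\omega^{-1}\cR(\alpha))=c\tr(\nu^{-1}\alpha)$ are at most $bc$. So $\rho$ and $\cR(\alpha)$ each have weight at most $\eta^2$ outside $\Pi$. By the gentle measurement lemma and the symmetry $t\leftrightarrow\bar t$,
\begin{equation}\label{eq:Delta}
\|\Delta\|_1\le4\eta+\|\Pi\Delta\Pi\|_1\le4\eta+\frac4\pi\int_0^{1/2}\big\|\omega^{1/2}(Z-W_\infty)\,\omega^{1/2}\Pi\big\|_1\,\frac{dt}t.
\end{equation}
The norm in the integral is at most $\|\omega^{1/2}\|_2\|(Z-W_\infty)\omega^{1/2}\|_2\le\sqrt{(a+1)t}$. Hence $t<t_0$ contributes $O(\eta)$.

Now fix $t\in[t_0,1/2]$. Put $\Psi(M)=\omega^{1/2}\cL^{-1}(M)\,\omega^{1/2}\Pi$ and $Y=f(\nu_L)Tf(\nu_R)$. Then
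\[
\omega^{1/2}(Z-W_\infty)\,\omega^{1/2}\Pi=\omega^{1/2}(W-W_\infty)\,\omega^{1/2}\Pi+\Psi(Y)+\Psi(T-Y).
\]
We bound the three terms in turn.

\emph{The truncation.} By H\"older's inequality and Lemma~\ref{lem:basic}, the first term has trace norm at most
\[
(t\bar t)^{-1/2}\,\|\nu_L^{1/2}e^{-\tau\nu_L}\|_2\,\|W_\infty\nu_R^{1/2}\|_2\le\sqrt{ab\theta}\le\eta,
\]
where the Frobenius norms are computed on $\A\B$.

\emph{The tested part.} We have $\|\Psi(Y)\|_1\le\sqrt{a+1}\,\|\cL^{-1}(Y)\,\omega^{1/2}\Pi\|_2$. Let $x$ and $y\ge x_0$ be eigenvalues of $\omega$, and let $q=tx+\bar ty\ge y/2$. Then
\[
\frac y{q^2}\le\frac2q\le\frac{2\,(1+2c/\eta^2)}{q+\mu}.
\]
By~\eqref{eq:Fbounds}, $\|\Psi(Y)\|_1=O\big(\sqrt{acF^*(t)}/\eta\big)$.

\emph{The discarded part.} For $p\in\{0,\frac12,1\}$ and any $M$, the formula $\cL^{-1}(M)=\int_0^\infty e^{-u\omega_L}Me^{-u\omega_R}du$ gives
\begin{equation}\label{eq:schur}
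\big\|\omega_L^p\,\cL^{-1}(M)\,\omega_R^{1-p}\,\Pi\big\|_1\le O(1)\,\|M\|_1\int_0^\infty\frac{e^{-ux_0/4}}{u_+}\,du\lesssim\|M\|_1.
\end{equation}
Since $T=\cL(Z-W)$, Lemma~\ref{lem:basic} lets us write
\[
T=\sqrt{t\bar t}\,\big(\omega_L^{1/2}E_1+E_2\,\omega_R^{1/2}\big),\qquad\|E_1\|_2,\ \|E_2\|_2\le1.
\]
With $h_L=h(\nu_L)$ and $h_R=h(\nu_R)$, we have $T-Y=h_LT+Th_R-h_LTh_R$. This gives six terms. By Lemma~\ref{lem:filter},
\[
\|h_L\omega_L^{1/2}\|_2^2=\tr\big(\nu_Lh(\nu_L)^2\big)\lesssim ab\theta\le\eta^2,
\]
and the same holds on the right.

Four of the six terms contain $h_L\omega_L^{1/2}$ or $\omega_R^{1/2}h_R$. Their images under $\Psi$ have trace norm $\lesssim\eta$, by~\eqref{eq:schur} with $p=\frac12$. The images of the other two are
\[
\cL^{-1}\big(\omega_L^{1/2}h_LE_2\big)\,\omega_R\,\Pi\qquad\text{and}\qquad\omega_L\,\cL^{-1}\big(E_1h_R\,\omega_R^{1/2}\big)\,\Pi.
\]
These have trace norm $\lesssim\eta$, by~\eqref{eq:schur} with $p=0$ and $p=1$.

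Substituting the three bounds into~\eqref{eq:Delta} and applying Cauchy--Schwarz for $dt/t$ proves the lemma.
\end{proof}

\subsection{The tester for general states}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:tool}]
Items 1 and 2 are Lemmas~\ref{lem:complete} and~\ref{lem:sound}. For item 3, let $\delta$ be a small inverse polynomial in $\ell$, and take
\[
n=\Big\lceil\delta^{-2}\Big(\frac{abc}{\eta^4}+b\tau\Big)\Big\rceil,\qquad\text{so that}\qquad\tau\lambda\le\delta^2\quad\text{and}\quad\frac{ac}{\eta^2}\,\lambda\le\delta^2\eta^2.
\]
Since $\Lambda\sqrt{\lambda\cF}\le\Lambda^2\lambda/\delta+\delta\cF$, Proposition~\ref{prop:estimate} gives
\[
\err(O_\cF,\cF)\lesssim\frac\lambda\delta\big(1+bF(\kappa,t)\big)+\delta\cF.
\]
We multiply this by the weights in~\eqref{eq:S}. A plain statistic has weight $c\kappa\le ac/\eta$, and $b\le\tau$, so its weighted error is $\lesssim\delta(\eta^2+c\kappa F(\kappa,t))$. The filtered statistic has weight $ac/\eta^2$, and $ab/\eta^2\le\tau$, so its weighted error is
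\[
\lesssim\delta\Big(\eta^2+cF(1,t)+\frac{ac}{\eta^2}F^*(t)\Big).
\]
The triangle inequality now gives $\err(O,\cS)\lesssim\delta(\eta^2+\cS)$. Choose $\delta$ so that this is at most $0.01(\eta^2+\cS)$. By Chebyshev's inequality, the outcome is within $0.1(\eta^2+\cS)$ of $\cS$ with probability at least $0.99$. By Markov's inequality, the cap on the number of copies is exceeded with probability at most $0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the estimate being accurate. If $\cmi=0$, the outcome is at most $1.1K\eta^2+0.1\eta^2\le2K\eta^2$, and the tester accepts. Conversely, if the tester accepts, then $\cS\le3K\eta^2$, and so $\cmi\lesssim\eta$. Choose $\eta=\eps/\mathrm{polylog}(abc/\eps)$ so that this bound is less than $\eps$. A majority vote over a constant number of runs raises the success probability to $0.99$.
\end{proof}

\subsection{The tester for rank-$r$ states}

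For low-rank states, we move the problem to the purifying register. This device is used for spectrum estimation in~\cite{PSTW26}, where it is credited to Tan; see also~\cite{LT26}.

\begin{corollary}\label{cor:rank}
If $\rho$ is promised to have rank at most $r$, then Theorem~\ref{thm:main} holds with $b$ replaced by $r$. In particular, $\widetilde O(acr/\eps^4)$ copies suffice when $r\le\min(a,c)$, however large $\B$ is.
\end{corollary}

\begin{proof}
The random purification channel~\cite{TWZ25} turns $n$ copies of $\rho$ into $n$ copies of a single random purification $\psi_{\A\B\C\mathsf E}$ with $\dim\mathsf E=r$. Every purification satisfies $\cmi=I(\A:\C\,|\,\mathsf E)$. Discard $\B$ and apply Theorem~\ref{thm:main} to $\A\mathsf E\C$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Testing}

\begin{proposition}\label{prop:lower}
For $a,c\ge2$ and $\eps\le0.09$, the task in Theorem~\ref{thm:main} requires $\Omega(abc)$ copies.
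\end{proposition}

\begin{proof}
By passing to a subspace, assume that $a$ is even, and let $D=abc$. Let $\boldsymbol V$ be a Haar-random conjugate of a traceless reflection on $\mathbb C^D$, and put $\boldsymbol\rho=(1+\boldsymbol V)/D$. The lower bound for mixedness testing~\cite{CHW07,OW15} states that $\mathbb E\,\boldsymbol\rho^{\otimes n}$ is within trace distance $0.1$ of the maximally mixed state when $n/D$ is below an absolute constant.

Write $ab\tr\boldsymbol\rho_{\A\B}^2=1+\boldsymbol x$ and $bc\tr\boldsymbol\rho_{\B\C}^2=1+\boldsymbol y$. Then $\boldsymbol x$ is the fraction of $\|\boldsymbol V\|_2^2$ lying in the traceless operators on $\A\B$. So $\mathbb E\,\boldsymbol x=(a^2b^2-1)/(D^2-1)\le1/4$, and likewise $\mathbb E\,\boldsymbol y\le1/4$. The von Neumann entropy is at least the R\'enyi $2$-entropy, so
\[
\cmi\ge(\log ab-\boldsymbol x)+(\log bc-\boldsymbol y)-\log b-\log(D/2)=\log2-\boldsymbol x-\boldsymbol y.
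\]
By Markov's inequality, this is at least $0.09$ with probability at least $1/6$. A tester therefore rejects $\boldsymbol\rho$ with probability at least $0.16$. It rejects the maximally mixed state with probability at most $0.01$, so $n=\Omega(D)$.
\end{proof}

\subsection{Estimation}

The tester cannot be upgraded to an estimator. Wang showed that estimating the entropy of a $D$-dimensional state to small constant error requires $\Omega(D^2/\log^4D)$ copies~\cite{Wan26}, while $O(D^2)$ copies suffice~\cite{CGW26}. When $a=b=c=d$, the entropies of $\A\B$, $\B\C$, and $\B$ thus cost $O(d^4)$ copies. Together with $\cmi$, they determine $H(\A\B\C)$. Estimating $\cmi$ to small constant error therefore requires $\Omega(d^6/\log^4d)$ copies. Up to logarithmic factors, this is the square of the cost of testing whether it vanishes.

\begin{thebibliography}{HJPW04}

\bibitem[Bel91]{Bel91} V.~P. Belavkin. A quantum nonadapted Ito formula and stochastic analysis in Fock scale. \emph{J. Funct. Anal.} 102, 1991.

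\bibitem[BOW19]{BOW19} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. \emph{STOC}, 2019.

\bibitem[BST26]{BST26} A.~Bakshi, A.~V. Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

\bibitem[CDKS18]{CDKS18} C.~Canonne, I.~Diakonikolas, D.~Kane, and A.~Stewart. Testing conditional independence of discrete distributions. \emph{STOC}, 2018.

\bibitem[CGW26]{CGW26} Z.~Chen, M.~Gao, and Q.~Wang. Optimal von Neumann entropy estimation. arXiv:2608.11151, 2026.

\bibitem[CHW07]{CHW07} A.~Childs, A.~Harrow, and P.~Wocjan. Weak Fourier--Schur sampling, the hidden subgroup problem, and the quantum collision problem. \emph{STACS}, 2007.

\bibitem[FO24]{FO24} S.~Flammia and R.~O'Donnell. Quantum chi-squared tomography and mutual information testing. \emph{Quantum} 8, 2024.

\bibitem[FOW26]{FOW26} M.~Fanizza, R.~O'Donnell, and C.~Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.

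\bibitem[FR15]{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340, 2015.

\bibitem[GB10]{GB10} M.~Gu\c{t}\u{a} and C.~Butucea. Quantum U-statistics. \emph{J. Math. Phys.} 51, 2010.

\bibitem[GLMR24]{GLMR24} L.~Gao, H.~Li, I.~Marvian, and C.~Rouz\'e. Sufficient statistic and recoverability via quantum Fisher information. \emph{Commun. Math. Phys.} 405, 2024.

\bibitem[GY22]{GY22} L.~Gao and N.~Yu. Sample optimal tomography of quantum Markov chains. arXiv:2209.02240, 2022.

\bibitem[HJPW04]{HJPW04} P.~Hayden, R.~Jozsa, D.~Petz, and A.~Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Commun. Math. Phys.} 246, 2004.

\bibitem[LMR14]{LMR14} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics} 10, 2014.

\bibitem[LR73]{LR73} E.~Lieb and M.~B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. \emph{J. Math. Phys.} 14, 1973.

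\bibitem[LR99]{LR99} A.~Lesniewski and M.~B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.} 40, 1999.

\bibitem[LT26]{LT26} A.~Lowe and X.~Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592, 2026.

\bibitem[MI26]{MI26} Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670, 2026.

\bibitem[OW15]{OW15} R.~O'Donnell and J.~Wright. Quantum spectrum testing. \emph{STOC}, 2015.

\bibitem[Pet86]{Pet86} D.~Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun. Math. Phys.} 105, 1986.

\bibitem[PSTW26]{PSTW26} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. The Keyl--Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117, 2026.

\bibitem[SST26]{SST26} J.~Seyfried, S.~Sen, and M.~Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733, 2026.

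\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. Preprint, 2025.

\bibitem[Wan26]{Wan26} Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

\bibitem[Yu21]{Yu21} N.~Yu. Sample efficient identity testing and independence testing of quantum states. \emph{ITCS}, 2021.

\end{thebibliography}

\end{document}
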